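\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\pre}{\operatorname{pre}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\title{The Small Solution Hypothesis Holds for\\ STRIPS$_1^1$ with Simultaneous Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is open whether solvable STRIPS tasks with one precondition and one effect per action always have short plans. We prove that they do if applicable actions with consistent effects may be executed simultaneously, even when they destroy one another's preconditions. Under this semantics, every solvable task with $n$ variables has a plan with $O(n^8)$ actions, and plan existence is NP-complete. No restriction on the causal graph, the literal graph or the goal is needed. This settles the small solution hypothesis for the cooperative multi-agent pathfinding problems into which Edelkamp et al.\ compile these tasks. For sequential plans we obtain the same bound when no set of actions interferes cyclically. The unrestricted sequential problem remains open.
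\end{abstract}

\section{Introduction}

Plan existence for propositional STRIPS \cite{fikes} is PSPACE-complete. Bylander \cite{bylander}, who proved this, also began to classify the problem by the numbers of preconditions and effects per action. With one effect, two preconditions already give PSPACE-completeness \cite{jonsson}. One precondition and one effect, the fragment STRIPS$_1^1$, give NP-hardness, but membership in NP is not known. It would follow from the \emph{small solution hypothesis}, which states that every solvable task has a plan of polynomial length.

Edelkamp, Fink, Gregor, Jonsson and Nebel \cite{edelkamp} collected evidence for this hypothesis. They also compiled STRIPS$_1^1$ into cooperative multi-agent pathfinding (MAPF), where agents move at the same time, and remarked that Nebel's small solution theorem for directed MAPF \cite{nebel} does not readily carry over. There are two questions here, because moving at the same time can solve tasks that have no sequential plan. This paper answers the question for simultaneous actions.

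Let a \emph{step} be any set of applicable actions with consistent effects. We prove the following.
\begin{itemize}
\item Every STRIPS$_1^1$ task with $n$ variables and $m$ actions that is solvable by steps has such a solution with $O(mn^6)$ action occurrences (Theorem~\ref{thm:short}).
\item Deciding whether a task is solvable by steps is NP-complete (Theorem~\ref{thm:np}). With two preconditions the problem is PSPACE-complete, as a consequence of \cite{jonsson}.
\item The short solutions need simultaneity only for \emph{rotations}, which are cycles of actions that destroy one another's preconditions. Solvable tasks without rotations therefore have short sequential plans (Corollary~\ref{cor:seq}).
\end{itemize}
We do not resolve the sequential hypothesis for tasks with rotations.

The proof reads a plan backwards, as a motion of tokens that may merge. If the tokens cannot be merged cheaply, the graph around them splits into regions of three simple kinds. Within these regions the tokens can be brought to their positions at polynomial cost, and a counting argument shows that an optimal plan rarely enters a region.

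\section{STRIPS$_1^1$ with Simultaneous Actions}

Let $V$ be a set of $n$ propositional variables. The complement of a literal $l$ is $\bar l$, and $\bar X=\{\bar l\mid l\in X\}$. A set $X$ of literals is \emph{consistent} if $X\cap\bar X=\emptyset$. A \emph{state} is a consistent set of $n$ literals. For consistent $X$ we write $s\oplus X=(s\setminus\bar X)\cup X$.

An \emph{action} is a pair of literals $a=\langle\pre(a),\eff(a)\rangle$. An action with effect $e$ and no precondition can be written as $\langle\bar e,e\rangle$. Actions $\langle e,e\rangle$ are useless and are discarded. A \emph{task} $\langle V,A,s_I,s_G\rangle$ has a set $A$ of $m$ actions, where $1\le m\le4n^2$, an initial state $s_I$, and a consistent goal $s_G$. The goal may be a full state or a partial one.

\begin{definition}
A \emph{step} in state $s$ is a set $B\subseteq A$ such that all preconditions of $B$ belong to $s$ and the set $\eff(B)$ of its effects is consistent. It leads to $s\oplus\eff(B)$. A \emph{step plan} is a sequence of steps leading from $s_I$ to a state that contains $s_G$. Its \emph{cost} is the sum of the sizes of its steps. It is \emph{sequential} if every step is a single action.
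\end{definition}

For example, the actions $\langle\bar u,v\rangle$ and $\langle\bar v,u\rangle$ lead from $00$ to $11$ in one step, but not sequentially. In general, actions $a_1,\ldots,a_c$ with $c\ge2$ form a \emph{rotation} if their effects concern distinct variables and $\pre(a_i)=\overline{\eff(a_{i+1})}$ for all $i$, with indices taken modulo $c$.

\section{Precursor Work}

Edelkamp et al.\ \cite{edelkamp} describe families whose shortest sequential plans grow quadratically, and use a SAT solver to find the longest shortest plans for $n=5$ and $n=6$. For the tasks they call good, they prove the upper bound $3\cdot2^{n-2}$ when $n\ge16$. They also introduce the literal graph and the overlap tree, which traces goal literals back through their achievers. Our tokens move along the branches of this tree. The same backward view underlies the duality between voter models and coalescing random walks \cite{holley}.

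The MAPF solution printed in \cite{edelkamp} is a step plan in our sense. Its last step leads from $v_0v_1v_2v_3=0101$ to $1011$ by the rotation
\[
\langle\bar v_2,v_0\rangle,\qquad\langle v_1,v_2\rangle,\qquad\langle\bar v_0,\bar v_1\rangle,
\]
and no ordering of these three actions is executable. Steps are thus more permissive than the parallel plans of SAT-based planning, which must be serializable \cite{rintanen}. They are standard in concurrency theory \cite{janicki}. They correspond to the step semantics of Petri nets with read arcs and to the generalized asynchronous update of Boolean networks \cite{chatain}.

Nebel \cite{nebel} proves the small solution hypothesis for ordinary directed MAPF, with and without synchronous rotations. He can treat strongly connected components separately. In our setting a token also blocks the complementary literal, which may lie in another component. We keep his division into moves within components and moves between them, but our regions depend on the current configuration. Our basic operation is a form of the push used in MAPF algorithms \cite{luna,dewilde}.

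\section{Tokens on the Literal Graph}

Let $D$ be the literal graph with its arcs reversed. Its vertices are the $2n$ literals, and each action $a$ gives an arc from $\eff(a)$ to $\pre(a)$. A \emph{configuration} is a consistent set $X$ of literals, which we picture as occupied by tokens.

\begin{definition}
A \emph{shift} of $X$ is a map $f$ such that each $f(x)$ is $x$ or an out-neighbor of $x$, and $f(X)$ is consistent. Its cost is the number of tokens that move. It \emph{merges} tokens if $|f(X)|<|X|$. A \emph{run} is a sequence of shifts. We write $X\Rightarrow_cY$ if a run of total cost at most $c$ turns $X$ into a subset of $Y$.
\end{definition}

A shift costs at most $n$. A run can be restricted to a subset of its tokens without increasing its cost. Hence $X\Rightarrow_cY$ and $Y\Rightarrow_dZ$ imply $X\Rightarrow_{c+d}Z$.

\begin{lemma}\label{lem:regress}
A task has a step plan of cost at most $c$ if and only if $s_G\Rightarrow_cs_I$.
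\end{lemma}

\begin{proof}
Suppose a step $B$ leads from $s$ to a state containing $X$. Put $f(x)=x$ for $x\in X\cap s$. For $x\in X\setminus s$, let $f(x)$ be the precondition of an action of $B$ with effect $x$. Then $f(X)\subseteq s$, so $f$ is a shift, and it costs at most $|B|$.

Conversely, let $f$ be a shift of $X$ with $f(X)\subseteq s$. The actions $\langle f(x),x\rangle$ with $f(x)\ne x$ form a step in $s$. As $X$ is consistent, this step preserves the literals of $X$ fixed by $f$, so it leads to a state containing $X$. Both directions follow by induction.
\end{proof}

Suppose some tokens $x\in X$ have been assigned a \emph{successor} $\nu(x)$, an out-neighbor of $x$. Starting from a token $x_0$, put $x_{i+1}=\overline{\nu(x_i)}$ for as long as this literal is occupied. Thus $x_{i+1}$ is the token in the way of $x_i$. Let $M$ be the set of tokens met, and assume that all of them have successors. \emph{Pushing} $x_0$ means the following.
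\begin{itemize}
\item If $\nu(x)\in X$ for some $x\in M$, move one such token to its successor, where it merges. We call this a \emph{short} push.
\item Otherwise move every token of $M$ to its successor. We call this a \emph{full} push.
\end{itemize}

\begin{lemma}\label{lem:push}
Every push is a shift.
\end{lemma}

\begin{proof}
A short push yields a subset of $X$. In a full push, no moved token contradicts a resting token, by the construction of $M$. Suppose $\nu(x)=\overline{\nu(y)}$ for $x,y\in M$. Then $x\ne y$. At most one $z\in M$ has $\overline{\nu(z)}\notin X$, so by symmetry we may assume $\overline{\nu(y)}\in X$. But then $\nu(x)\in X$, and the push is short.
\end{proof}

We first treat tokens that have strongly connected territories of their own.

\begin{lemma}\label{lem:territory}
Let $W_1,\ldots,W_r$ be pairwise disjoint, loopless, strongly connected digraphs whose vertices are literals, each with at least two vertices. Consider shifts in their disjoint union.
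\begin{enumerate}
\item[(a)] A configuration with exactly one token in each $W_i$ can be turned into any other such configuration by at most $2nr$ shifts.
\item[(b)] If one $W_i$ holds two tokens and every other holds one, then at most $4n$ shifts lead to a configuration with exactly one token in each $W_i$.
\end{enumerate}
In particular, the costs are at most $2n^3$ and $4n^2$, respectively.
\end{lemma}

\begin{proof}
We begin with a way to eliminate a territory $W_i$ whose only token is at $y$. If $\bar y$ lies in no other territory, this token obstructs nobody. We leave it in place and delete $W_i$.

If $\bar y\in W_j$ with $j\ne i$, we splice the two territories. Delete $y$ and $\bar y$. For each $h\in\{y,\bar y\}$ and each pair of arcs $u\to h$ and $\bar h\to v$, add a new arc $u\to v$, which we say \emph{enters} $h$. Every vertex of $W_i-y$ reaches an in-neighbor of $y$ within $W_i-y$, and is reached there from an out-neighbor of $y$. The same holds for $W_j-\bar y$. So every vertex of either part reaches every vertex of the other. Both parts are nonempty, and they form one strongly connected territory with at least two vertices.

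A configuration $X'$ of the spliced system represents a configuration $X'\cup\{h\}$ of the original one, with a \emph{hidden} token $h\in\{y,\bar y\}$. Initially $h=y$. A shift $f$ of $X'$ is simulated by one shift as follows.
\begin{itemize}
\item If $f$ uses no new arc, the hidden token rests.
\item If some token uses a new arc that enters $h$, move this token alone to $h$. This is a merge, and we stop.
\item Otherwise, move the tokens that use new arcs to $\bar h$, move the hidden token to the head of one of these arcs, and move the others according to $f$. If exactly one token uses a new arc, the result is $f(X')\cup\{\bar h\}$. If several do, the result is a subset of this set, a merge has occurred, and we stop.
\end{itemize}
If $f$ merges tokens, so does its simulation. In the original system no token ever leaves its territory.

For (a), use induction on $r$, the case $r=0$ being trivial. Let $y$ be the target in $W_r$. Push the token of $W_r$ along a shortest path to $y$, giving the other tokens arbitrary successors in their territories. No merge is possible, so fewer than $2n$ pushes suffice. Now eliminate $W_r$ and apply induction to the remaining targets, none of which is $\bar y$. Since merges are impossible, the simulation never stops early. At its end the remaining targets are occupied. The token of $W_r$ is therefore the hidden one, and it is at $y$.

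For (b) it suffices to produce a merge. Eliminate territories with one token until a single territory remains. It holds two tokens, at $x$ and $y$. Move the first along a shortest path towards $\{y,\bar y\}$. If the path ends at $y$, the tokens merge. If it ends at $\bar y$, fix a shortest path from $y$ to $\bar y$. Let the second token make the first move on this path in the shift in which the first token reaches $\bar y$. The second token then follows the rest of its path, which avoids $y$, and merges at $\bar y$. This takes at most $4n$ shifts.
\end{proof}

\section{Loose Tokens and Rings}

\begin{definition}
A configuration $X$ is \emph{reducible} if $X\Rightarrow_{8n^3}X'$ for a proper subset $X'$ of $X$. Otherwise it is \emph{irreducible}.
\end{definition}

Throughout this section $X$ is irreducible. Call $S\subseteq X$ \emph{loose} if $D$ has pairwise disjoint directed cycles $Z_x\ni x$, one for each $x\in S$, that avoid $X\setminus S$ and $\overline{X\setminus S}$. The empty set is loose. Fix a maximal loose set $S$ and its cycles, and put
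\[
F=X\setminus S,\qquad K=F\cup\bar F.
\]
The \emph{home} of $x\in X$ is $Z_x$ if $x\in S$, and $\{x\}$ if $x\in F$. A walk is \emph{clear} if it has at least one arc and no interior vertex in $K$. A \emph{link} is a clear walk with both ends in $K$.

\begin{lemma}\label{lem:homes}
No clear walk joins two different homes, and no link leads from $F$ to $F$.
\end{lemma}

\begin{proof}
Take a shortest clear walk between different homes, say from that of $x$ to that of $y$. It is a path whose interior avoids all homes. If $x\in S$, prepend a part of $Z_x$ so that the path starts at $x$.

Push the token $x$ along this path, giving the other tokens of $S$ their successors on their cycles. No successor lies in $\bar F$, so no token of $F$ is ever in the way. After fewer than $2n$ pushes the token reaches the home of $y$. If it has not merged on arrival, then $y\in S$ and $Z_y$ holds two tokens, which Lemma~\ref{lem:territory}(b) merges. Lemma~\ref{lem:territory}(a) then returns the tokens on the cycles to $S\setminus\{x\}$. These moves avoid $K$, so they do not conflict with $F$. We have reached $X\setminus\{x\}$ at cost at most $2n^2+4n^2+2n^3\le8n^3$, a contradiction.

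It remains to exclude a link from some $x\in F$ to itself. By the first part, such a link avoids every $Z_y$. It contains a cycle through $x$, so $S\cup\{x\}$ is loose, contrary to maximality.
\end{proof}

For $x\in S$, let $W_x$ be the strongly connected component of $D-K$ containing $Z_x$. By Lemma~\ref{lem:homes}, the sets $W_x$ are pairwise disjoint, and every link that starts or ends in $F$ avoids them.

\begin{lemma}\label{lem:route}
Let $E\subseteq K$ be consistent. Let $Y$ be a configuration with exactly one token in each $W_x$. Suppose every other token lies in $E$ or has a clear path to $E$ that avoids all $W_x$. Then $Y\Rightarrow_{4n^3}S\cup E$.
\end{lemma}

\begin{proof}
Tokens in $E$ rest, and tokens in a set $W_x$ get successors in that set. Each remaining token gets the next literal on its path as its successor. Every successor lies in $E$ or outside $K$, so its complement is not in $E$. Thus resting tokens are never in the way, and we can push any token that has not completed its path.

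The tokens in the sets $W_x$ take part in no merge. In a short push we discard the path of the moving token. If several tokens meet in a full push, we keep one of their paths. Each push therefore lowers the total remaining path length, which is initially at most $2n^2$. At cost at most $2n^3$, all tokens outside the sets $W_x$ reach $E$. Lemma~\ref{lem:territory}(a) moves the others to $S$ at cost at most $2n^3$.
\end{proof}

The \emph{guard graph} has vertex set $F$. It has an arc $x\to p$ if there are a link from $x$ to $\bar p$ and a link from $\bar p$ to some literal of $F$. Intuitively, $p$ is the only token of $F$ that blocks some way from $x$ back to $F$. A \emph{ring} is a directed cycle of the guard graph, possibly a loop.

\begin{lemma}\label{lem:ring}
Every vertex of a ring $C$ has exactly one predecessor in the guard graph. Moreover, there is a permutation $e$ of $C$ such that, for $p\in C$, every link from $\bar p$ to $F$ ends at $e(p)$.
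\end{lemma}

\begin{proof}
Let $U\subseteq F$, and let $\pi:U\to U$ be such that every $x\to\pi(x)$ is an arc of the guard graph. For each $p\in\pi(U)$ choose any link from $\bar p$ to $F$, and call its end $e(p)$. Two applications of Lemma~\ref{lem:route} give
\[
X\;\Rightarrow_{4n^3}\;(X\setminus U)\cup\overline{\pi(U)}
\;\Rightarrow_{4n^3}\;(X\setminus U)\cup e(\pi(U)).
\]
The middle set is consistent because $\pi(U)\subseteq U$. The last set is contained in $X$, so it equals $X$ by irreducibility. Hence $U\subseteq e(\pi(U))$, and both $\pi$ and $e$ are permutations of $U$.

Suppose $p\in C$ has a predecessor $z$ other than its predecessor on $C$. Take $U=C\cup\{z\}$, put $\pi(z)=p$, and let $\pi$ follow $C$ elsewhere. This map is not injective, a contradiction.

Next take $U=C$ and let $\pi$ follow $C$. Every choice of links gives a permutation $e$ of $C$. Changing a single value of a permutation does not give a permutation, so each $e(p)$ is unique.
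\end{proof}

In particular, distinct rings are disjoint. For $x$ on a ring, let $x^+$ be the next vertex of the ring. We call the links from $x$ to $\overline{x^+}$ and from $\bar x$ to $e(x)$ \emph{regular}. Their interior vertices are the \emph{front literals} and the \emph{back literals} of $x$, respectively.

These sets of literals are pairwise disjoint, as one sees by joining two links at a common interior vertex.
\begin{itemize}
\item A common front literal of $x$ and $y$ gives the guard arc $x\to y^+$, so $x=y$.
\item A common back literal of $x$ and $y$ gives $e(x)=e(y)$, so $x=y$.
\item A literal that is both front and back gives a link from $F$ to $F$, which does not exist.
\end{itemize}

\begin{definition}
The \emph{regions} of $X$ are
\begin{enumerate}
\item the sets $W_x$ for $x\in S$;
\item for each ring $C$, the set consisting of $C$, $\bar C$, and the front and back literals of the members of $C$;
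\item the singletons $\{x\}$ for those $x\in F$ that lie on no ring.
\end{enumerate}
An arc of $D$ is an \emph{entrance} if its head lies in a region that does not contain its tail.
\end{definition}

The regions are pairwise disjoint and cover $X$. The region of a ring $C$ holds $|C|$ tokens of $X$, and every other region holds one. A regular link contains no entrance. Neither does a closed walk in $D-K$. Indeed, links are walks, so a region that meets a strongly connected component of $D-K$ contains all of it.

\begin{lemma}\label{lem:jump}
Let $Y$ be a configuration that is covered by the regions of $X$ and has as many tokens as $X$ in each region. Then $Y\Rightarrow_{10n^3}X$.
\end{lemma}

\begin{proof}
For $x$ on a ring, tokens on $x$ and its front literals get successors along shortest clear paths to $\overline{x^+}$. Tokens on $\bar x$ and the back literals of $x$ get successors along shortest clear paths to $e(x)$. Tokens in a set $W_y$ get successors in that set. Every successor stays in its token's region. The complement of a literal forming a singleton region lies in no region, so the token on that literal is never in the way.

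We first remove all tokens from front literals, by pushing only such tokens. Call a ring vertex $p$ \emph{vacant} if neither $p$ nor $\bar p$ is occupied, and let
\[
\Psi=2\cdot(\text{number of tokens})+(\text{number of vacant ring vertices})\le3n.
\]
A short push removes a token and creates at most one vacancy, so it lowers $\Psi$. A full push creates no vacancy, since a token in $K$ moves only when another token moves onto its complement. Thus $\Psi$ never increases, and it drops whenever tokens merge or a vacancy is filled.

Suppose a front literal of $x$ is occupied, where $x$ lies on the ring $C$. The region of $C$ holds at most $|C|$ tokens, so some $p\in C$ is vacant. Push the token on this front literal. Unless $\Psi$ drops, one of two things happens.
\begin{itemize}
\item The token moves to a front literal of $x$ that is closer to $\overline{x^+}$. We push it again.
\item It moves to $\overline{x^+}$ and displaces a token from $x^+$. In the same shift, that token moves to a front literal of $x^+$ or displaces the next token of the ring, and so on. We next push the last token of this sequence, which stands on a front literal.
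\end{itemize}
This process advances around $C$, and it cannot pass $p$ without filling the vacancy. The pushes therefore start at distinct literals, and $\Psi$ drops within $2n$ pushes.

After at most $6n^2$ pushes, of total cost at most $6n^3$, no front literal is occupied. Every token outside $F$ and the sets $W_y$ now lies on a regular link to $F$. Lemma~\ref{lem:route} with $E=F$ completes the run.
\end{proof}

\section{Shortest Plans}

In a run without merges, each token follows a walk in $D$. A \emph{visit} to $l$ is a maximal time interval during which one token stays on $l$. Such a run is \emph{alternating} if, for every literal $l$, there is a visit to $\bar l$ between any two visits to $l$. The numbers of visits to $l$ and $\bar l$ then differ by at most one.

\begin{lemma}\label{lem:alternate}
In a run of minimum cost from a configuration to a subset of $s_I$, every prefix without merges is alternating.
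\end{lemma}

\begin{proof}
Suppose $\bar l$ is not occupied between two consecutive visits to $l$. Let the first visitor stay on $l$ until the second visit begins. This causes no conflict. If the two visitors are the same token, it then resumes its walk. Otherwise it merges with the second visitor and its later moves are dropped. We save at least one move and end the prefix in a subset of its former last configuration. This contradicts minimality.
\end{proof}

The next bound applies to the whole run, although the regions are defined by a single configuration.

\begin{lemma}\label{lem:rare}
Let $X$ be irreducible. An alternating run uses each entrance of $X$ at most $30n^2$ times.
\end{lemma}

\begin{proof}
Cut the walk of each token at its visits to $K$. The resulting \emph{pieces} are links, apart from at most two per token.

Consider the sequence of visits to $K$ by one token. By Lemma~\ref{lem:homes}, no two consecutive visits are to $F$. If $b$ of its pieces lead from $\bar F$ to $\bar F$, then its number of visits to $\bar F$ minus its number of visits to $F$ is at least $b-1$. By alternation, these differences sum to at most $|F|\le n$ over all tokens. So at most $2n$ pieces lead from $\bar F$ to $\bar F$.

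Call a visit to $\bar F$ \emph{proper} if the token's previous and next visits to $K$ exist and are both to $F$. An improper visit is an end of one of the pieces just counted, or the first or last visit of a token to $K$. Hence at most $6n$ visits to $\bar F$ are improper.

Define a partial map $\varphi$ on the visits to $F$. Given a visit to $p$, take the next visit to $\bar p$, by any token. If it exists and is proper, let $\varphi$ return that token's previous visit to $K$. If this visit is to $x$, then $x\to p$ is an arc of the guard graph.

By alternation, $\varphi$ is injective. It is undefined on at most $7n$ visits: at most $n$ have no later visit to the complement, and at most $6n$ lead to an improper one. Its orbits are therefore cycles and at most $7n$ paths. Each orbit follows a walk backwards in the guard graph. A vertex $p\in F$ on no ring thus occurs in no cyclic orbit, and at most once in each path. It is visited at most $7n$ times, and $\bar p$ at most $7n+1$ times.

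Every link has an end in $\bar F$. By Lemma~\ref{lem:ring}, the two pieces at a proper visit to $\bar p$ are regular whenever $p$ lies on a ring. The number of pieces that are not regular links is consequently at most
\[
2n+2\bigl(6n+n(7n+1)\bigr)\le30n^2.
\]
Only these pieces contain entrances. None contains the same entrance twice, since that entrance would then lie on a closed walk in $D-K$.
\end{proof}

\begin{theorem}\label{thm:short}
If a STRIPS$_1^1$ task with $n$ variables and $m$ actions has a step plan, then it has a step plan of cost at most $350\,mn^6=O(n^8)$.
\end{theorem}

\begin{proof}
Call a configuration \emph{solvable} if some run turns it into a subset of $s_I$. We show that from a solvable configuration $X_0$ one can reach, at cost at most $350\,mn^5$, either a subset of $s_I$ or a solvable configuration with fewer tokens. Applying this at most $n$ times, starting from $s_G$, proves the theorem by Lemma~\ref{lem:regress}.

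Take a run $X_0,X_1,\ldots$ of minimum cost to a subset of $s_I$. Let $t$ be the first index such that the run ends at $X_t$, or $X_t$ is reducible, or the next shift merges tokens. From $X_t$ our aim is reached at cost at most $8n^3$. It remains to bound the cost of the prefix $X_0,\ldots,X_t$, which is alternating by Lemma~\ref{lem:alternate}.

Call an arc \emph{rare} if this prefix uses it at most $30n^2$ times. Mark every shift of the prefix that uses a rare arc, and also mark its last shift. At most $31mn^2$ shifts are marked.

Let $X_s,\ldots,X_u$ be a maximal stretch of unmarked shifts. Then $u<t$, so $X_u$ is irreducible. By Lemma~\ref{lem:rare}, all entrances of $X_u$ are rare, so the stretch uses none. At time $u$ every token is in a region of $X_u$. It was therefore in the same region at time $s$. Lemma~\ref{lem:jump} gives $X_s\Rightarrow_{10n^3}X_u$. Since the run has minimum cost, the stretch costs at most $10n^3$.

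Each such stretch is followed by a marked shift, which costs at most $n$. The prefix costs at most $31mn^2(10n^3+n)\le341mn^5$, and adding $8n^3$ gives the claim.
\end{proof}

\begin{corollary}\label{cor:seq}
Every STRIPS$_1^1$ task with a step plan has one of cost $O(n^8)$ in which each step is a single action or a rotation. If the actions of the task contain no rotation, this plan is sequential.
\end{corollary}

\begin{proof}
In each step of the plan from Theorem~\ref{thm:short}, keep one action for each literal that becomes true. For distinct remaining actions, draw an arc from $a$ to $b$ if $\pre(a)=\overline{\eff(b)}$. Out-degrees are at most one, so each strongly connected component is a single action or a rotation. Executing the components in topological order preserves every precondition until it is used.
\end{proof}

Tasks without rotations can have cyclic literal graphs. For instance, for even $n$, take the assignments $v_i:=v_{i-1}$ for $1\le i<n$ and $v_0:=\neg v_{n-1}$, each written as two actions. The literal graph is one cycle through all $2n$ literals. A rotation would flip every variable, which is possible only for odd $n$.

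\section{Compilation Schemes}

Bylander's NP-hardness proof chooses a truth value through two actions that disable each other. A step can apply both, so we use a different reduction.

\begin{theorem}\label{thm:np}
Step plan existence for STRIPS$_1^1$ is NP-complete. So is the existence of a step plan whose cost, or whose number of steps, is at most a bound given in binary.
\end{theorem}

\begin{proof}
Membership in NP follows from Theorem~\ref{thm:short}, since empty steps can be omitted.

For hardness, take a CNF formula. For every literal $\ell$ over its variables, introduce planning variables $a_\ell$ and $u_\ell$. For every clause $c$, introduce a planning variable $c$. The actions are
\[
\langle\bar a_\ell,a_\ell\rangle,\qquad
\langle a_\ell,u_\ell\rangle,\qquad
\langle\bar a_{\neg\ell},\bar u_\ell\rangle,\qquad
\langle u_\ell,c\rangle\ \text{ for }\ell\in c.
\]
Initially all variables are false. In the goal, all $a_\ell$ and all $c$ are true, and all $u_\ell$ are false.

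Given a satisfying assignment, treat each true literal $\ell$ in turn. Set $a_\ell$, then $u_\ell$, then the clauses containing $\ell$. Reset $u_\ell$, and finally set $a_{\neg\ell}$. This is a sequential plan.

Conversely, consider a step plan. No $a_\ell$ is ever reset. If $u_\ell$ becomes true, it is later reset in a state where $a_\ell$ is true and $a_{\neg\ell}$ is false. This cannot happen for both $\ell$ and $\neg\ell$. The literals $\ell$ for which $u_\ell$ becomes true are therefore consistent, and they meet every clause.

Hardness of the bounded problems follows by using the bound of Theorem~\ref{thm:short}.
\end{proof}

The restriction to one precondition is essential unless NP $=$ PSPACE. Jonsson, Jonsson and L\"o\"ow \cite{jonsson} prove that sequential plan existence is PSPACE-complete for propositional tasks with an acyclic causal graph, one effect per action, and at most two preconditions per action. In such a task every step can be serialized: keep one action per changed variable and order the actions by reverse topological order of these variables. Hence step plan existence with two preconditions and one effect is PSPACE-hard. It is in PSPACE because steps can be guessed one at a time.

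In the cooperative MAPF compilation of \cite{edelkamp}, each variable becomes an agent with two private nodes. An action becomes an edge between them, which can be crossed if a supporting node is occupied. As in the solution printed there, agents move simultaneously and support is checked at the start of the time step. The joint moves are then exactly the steps that contain one action per changed variable. Two further models have the same transitions.

\begin{corollary}
In each of the following models, reachability is NP-complete, and every reachable target can be reached in $O(n^8)$ steps.
\begin{enumerate}
\item Cooperative MAPF as just described, with $n$ agents, two private nodes per agent, and at most one supporting node per edge.
\item Safe Petri nets with read arcs under the step semantics of \cite{chatain}, if the places form $n$ complementary pairs and each transition moves the token within one pair and reads at most one place.
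\item Boolean networks $(f_1,\ldots,f_n)$ under generalized asynchronous update, if each $f_i$ is given by a disjunction of literals for $x_i=0$ and a conjunction of literals for $x_i=1$, with constants allowed.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first two models, edges and transitions correspond to actions, with the supporting node or read place as precondition. In the third, a disjunct $l$ corresponds to $\langle l,x_i\rangle$ and a conjunct $l$ to $\langle\bar l,\bar x_i\rangle$. Unconditional changes correspond to actions $\langle\bar e,e\rangle$. In each model, a step changes any set of variables whose changes are individually enabled. The translations work in both directions, so Theorems~\ref{thm:short} and~\ref{thm:np} apply.
\end{proof}

\section{Conclusion}

With simultaneous actions, the small solution hypothesis for STRIPS$_1^1$ is true. For one effect per action, plan existence under this semantics is NP-complete with one precondition and PSPACE-complete with two. We have not tried to minimize the degree of the polynomial.

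For sequential plans the hypothesis is proved here only in the absence of rotations. The obstacle lies in shifts such as a full push whose chain of tokens closes into a cycle, so that no token can move first. Every sequentially solvable task does have a short plan of single actions and rotations. A counterexample to the sequential hypothesis would therefore have to force a superpolynomial detour around the rotations of such a plan. Whether this can happen remains open.

\end{document}
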